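# On the Sample Complexity of Compressing a Layer by Low Rank and Sparse Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

*A trained layer with an $m\times k$ weight matrix can be compressed by fitting a nearby matrix, of rank $r$ plus $c$ nonzero entries, to $n$ sampled feature maps. Assuming that every feasible decomposition has squared reconstruction error at most $b$, Yu, Liu, Wang and Tao bounded the generalization error by a quantity of order $b\sqrt{(mk+(m+k)r)\ln n/n}$. Under the same assumption we prove the bound $O(b\sqrt{d/n})$ with $d=\min\{k,\ r+c\ln(m+k)\}$. The low-rank component thus costs only $r$, although it has about $(m+k)r$ parameters. For $k\ge8$, $1\le r\le\min(m,k)/4$ and $c\le mk/4$, we also prove a worst-case lower bound for every method that returns a feasible decomposition. It shows that $d$ is optimal up to a factor $O(\ln(m+k))$. For square layers and any fixed $\eta>0$, it shows that $d$ is optimal up to a constant when $c\le k^{1-\eta}$ or $c\ge\eta k$.*

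## 1. Introduction

Many compression methods approximate a network one layer at a time, using a small sample of feature maps. Yu et al. [22] write the new weight matrix as a low-rank matrix plus a sparse one, keep it close to the trained weights, and minimize the reconstruction error on the sample. Their main theorem bounds the gap between the empirical and the expected reconstruction error, provided that the error is bounded on the feasible set.

However, the effective dimension in that theorem is $mk+(m+k)r$, which exceeds the size of the uncompressed layer. A sharper covering argument can at best bring it down to the number of free parameters, about $(m+k)r+c$. We show that this count is still much too large.

The reason is that boundedness on the whole feasible set constrains the data. If the low-rank component can move in some direction, the features cannot be large in that direction. For a fixed sparse component, this places the features in an ellipsoid. In the coordinates of that ellipsoid, all feasible low-rank components lie in a Frobenius ball of radius $O(\sqrt r)$. The ellipsoid can depend very sensitively on the sparse component, so we count its possible shapes algebraically, without any Lipschitz or eigengap condition.

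This gives the effective dimension $\min\{k,\ r+c\ln(m+k)\}$, with no factor $\ln n$ (Theorem 1). For $k\ge8$, $1\le r\le\min(m,k)/4$ and $c\le mk/4$, we show that no method with feasible output can improve this dimension by more than a logarithmic factor in the worst case (Theorem 2). In that range, the logarithm multiplying $c$ is itself necessary for square layers with $c\le k^{1-\eta}$.

## 2. Related Work

**Bounds by counting parameters.** The analysis in [22] follows the covering method of Liu et al. [9]. Tanner and Vary [18] bound the metric entropy of incoherent low-rank plus sparse matrices by their parameter count, up to logarithms. Agarwal et al. [1] show that this count also governs the minimax rate of noisy matrix decomposition. Their lower bound does not conflict with our result, because they fix the noise level of each entry while $b$ bounds the error of the whole output vector.

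**Bounds by norms.** Vector contraction [10] and the bounds of Reeve and Kabán [14] apply to general losses, at the price of factors involving the output dimension or logarithms of $n$. For the squared loss, with inputs of norm at most $\alpha$ and a Frobenius constraint of radius $\gamma$, expanding the square gives the rate $(\gamma^2\alpha^2+\gamma\alpha\sqrt b)/\sqrt n$. Theorem 1 removes the first summand. Its main term needs no norm bound at all.

**Bounds by other strategies.** For principal component analysis with bounded data, the rate $\sqrt{r/n}$ is known [4, 15]. This corresponds to the identity weight matrix, $c=0$ and the smallest feasible radius. We allow any weight matrix, any radius and a sparse component. For multiple-response regression, importance sampling of $\tilde O(k/\varepsilon^2)$ examples suffices however many responses there are; see Woodruff and Yasuda [21], who also use Gaussian projections of the output. Our term $k$ is a logarithm-free analogue for bounded losses. The main new contributions are the term $r+c\ln(m+k)$ and the lower bound, for which we know no precedent in this model.

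The proofs borrow several ideas. Gaussian smoothing with a relative entropy inequality is used for quadratic forms in [6, 13]. Maurer and Pontil [11] cover one part of a parameter and treat the other by Rademacher averages. Identity (5) below is due to Reiss and Wahl [15]. Cells cut out by polynomials are counted for low-rank problems in [3, 16], and maximum-volume bases are used in [2]. Dimension counting for low-rank plus sparse matrices comes from the theory of matrix rigidity [8, 20].

## 3. Deep Compression Model

Let $\mathcal L_{r,c}$ be the set of matrices $L+S$ with $\operatorname{rank}(L)\le r$ and $\operatorname{card}(S)\le c$, where card counts nonzero entries. Given trained weights $W\in\mathbf R^{m\times k}$ and a radius $\gamma$, the feasible set of [22, Section 5] is

$$\mathcal T=\{A\in\mathcal L_{r,c}:\ \|W-A\|_F\le\gamma\}.$$

Here $A=UV+S$ in their notation. We assume that $\mathcal T$ is nonempty. For independent copies $(x_i,y_i)$ of a random pair $(x,y)\in\mathbf R^k\times\mathbf R^m$, put

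$$R(A)=\mathbb E\|y-Ax\|^2,\qquad R_n(A)=\frac1n\sum_{i=1}^n\|y_i-Ax_i\|^2 .$$

The hypothesis of [22, Theorem 1] is that, almost surely,

$$\|y-Ax\|^2\le b\quad\text{for all }A\in\mathcal T. \tag{1}$$

We write $R^*=\inf_{\mathcal T}R$, using an infimum because $\mathcal L_{r,c}$ need not be closed [17]. Suprema over $\mathcal T$ can be taken over a countable dense subset, so they are measurable. The letter $C$ denotes absolute constants.

## 4. Theoretical Analysis

Both theorems are proved in the Supplementary Material.

**Theorem 1.** *Suppose that (1) holds with $b>0$, and let*

$$d=\min\{k,\ r+c\ln(m+k)\}.$$

*For any $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\sup_{A\in\mathcal T}|R(A)-R_n(A)|\le\epsilon_n:=Cb\sqrt{\frac dn}+b\sqrt{\frac{\ln(2/\delta)}{2n}}.$$

*On this event, every $\hat A\in\mathcal T$ satisfies*

$$R(\hat A)-R^*\le R_n(\hat A)-\inf_{\mathcal T}R_n+2\epsilon_n .$$

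*If also $\|x\|\le\alpha$ almost surely, then $d$ may be replaced by $\min\{d,\gamma^2\alpha^2/b\}$.*

**Theorem 2.** *Let $q=\min(m,k)$, and suppose that $k\ge8$, $1\le r\le q/4$ and $0\le c\le mk/4$. Let*

$$d_-=\min\{k,\ r+c+c\ln_+(q/c)\},$$

*where $\ln_+=\max(\ln,0)$ and the last summand is $0$ if $c=0$. For any $b>0$, $n\ge1$ and $\delta\in(0,1/16]$, there are $W$ and $\gamma$ with the following property. For every estimator $\hat A$ with values in $\mathcal T$, there is a distribution satisfying (1) under which, with probability at least $\delta$,*

$$R(\hat A)-R^*\ge\frac bC\min\left\{1,\sqrt{\frac{d_-+\ln(1/\delta)}n}\right\}.$$

**Remark 1.** In the range of Theorem 2 we always have $d\le d_-\ln(m+k)$. For fixed $\eta>0$, the two dimensions agree up to a constant depending only on $\eta$ in each of these cases:

- $r+c\ge\eta k$, where both have order $k$;
- $c\ln(m+k)\le r$, where both have order $r$;
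- $c\le q/(m+k)^\eta$, or $m=k$ and $c\le k^{1-\eta}$, where both have order $r+c\ln(m+k)$.

In these cases empirical risk minimization attains the optimal worst-case rate, including the dependence on $\delta$.

**Remark 2.** The last convolutional layers of VGG-16 have $m=512$ and $k=4608$. The compression rates reported in [22] put them in the first case. The effective dimension drops from more than $2.3$ million to $4608$. This worst-case figure is still too large to certify the sample of $3000$ images used there.

**Remark 3.** The term $r+c\ln(m+k)$ uses (1) on all of $\mathcal T$, and $b$ may be large when $\mathcal T$ is large. If the error is bounded by $b$ only on a fixed subset of $\mathcal T$, the proof still gives the terms $k$ and $\gamma^2\alpha^2/b$ on that subset, with $C=14$.

## 5. Conclusion

When the reconstruction error is bounded on the feasible set, the sample size needed to compress a layer scales at most with $\min\{k,\ r+c\ln(m+k)\}$. This is the exact worst-case order in the regimes of Remark 1. A gap of at most a logarithm remains elsewhere in the range of Theorem 2, for example for square layers with small $r$ and $c\approx k/\ln k$.

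## References

[1] A. Agarwal, S. Negahban, and M. J. Wainwright. Noisy matrix decomposition via convex relaxation: Optimal rates in high dimensions. *Annals of Statistics*, 2012.

[2] B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 2008.

[3] P. Bartlett, P. Indyk, and T. Wagner. Generalization bounds for data-driven numerical linear algebra. In *COLT*, 2022.

[4] G. Blanchard, O. Bousquet, and L. Zwald. Statistical properties of kernel principal component analysis. *Machine Learning*, 2007.

[5] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[6] O. Catoni and I. Giulini. Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. *arXiv:1712.02747*, 2017.

[7] J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 1960.

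[8] A. Kumar, S. V. Lokam, V. M. Patankar, and J. Sarma. Using elimination theory to construct rigid matrices. *arXiv:0910.5301*, 2009.

[9] T. Liu, D. Tao, and D. Xu. Dimensionality-dependent generalization bounds for k-dimensional coding schemes. *Neural Computation*, 2016.

[10] A. Maurer. A vector-contraction inequality for Rademacher complexities. *arXiv:1605.00251*, 2016.

[11] A. Maurer and M. Pontil. K-dimensional coding schemes in Hilbert spaces. *arXiv:1002.0832*, 2010.

[12] J. Milnor. On the Betti numbers of real varieties. *Proceedings of the AMS*, 1964.

[13] R. I. Oliveira. The lower tail of random quadratic forms, with applications to ordinary least squares and restricted eigenvalue properties. *arXiv:1312.2903*, 2013.

[14] H. W. J. Reeve and A. Kabán. Optimistic bounds for multi-output prediction. *arXiv:2002.09769*, 2020.

[15] M. Reiss and M. Wahl. Non-asymptotic upper bounds for the reconstruction error of PCA. *arXiv:1609.03779*, 2016.

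[16] N. Srebro, N. Alon, and T. Jaakkola. Generalization error bounds for collaborative prediction with low-rank matrices. In *NIPS*, 2004.

[17] J. Tanner, A. Thompson, and S. Vary. Matrix rigidity and the ill-posedness of Robust PCA and matrix completion. *arXiv:1811.05919*, 2018.

[18] J. Tanner and S. Vary. Compressed sensing of low-rank plus sparse matrices. *arXiv:2007.09457*, 2020.

[19] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[20] L. G. Valiant. Graph-theoretic arguments in low-level complexity. In *MFCS*, 1977.

[21] D. P. Woodruff and T. Yasuda. Coresets for multiple $\ell_p$ regression. *arXiv:2406.02432*, 2024.

[22] X. Yu, T. Liu, X. Wang, and D. Tao. On compressing deep models by low rank and sparse decomposition. In *CVPR*, 2017.

---

# Supplementary Material

## A. Proof of Theorem 1

Rescale $(x,y)$ so that $b=1$, and fix a sample satisfying (1). For a bounded set $\mathcal F\subset\mathbf R^n$, define

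$$\operatorname{Rad}(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}\sum_i\varepsilon_if_i,$$

where the $\varepsilon_i$ are independent uniform signs. Let $\mathcal F_{\mathcal T}$ be the set of loss vectors $(\|y_i-Ax_i\|^2)_{i\le n}$ with $A\in\mathcal T$. It suffices to prove

$$\operatorname{Rad}(\mathcal F_{\mathcal T})\le C\sqrt{nd}. \tag{2}$$

Indeed, by symmetrization, each of $\sup(R-R_n)$ and $\sup(R_n-R)$ has mean at most $\frac2n\mathbb E\operatorname{Rad}(\mathcal F_{\mathcal T})$. By the bounded differences inequality [5], each exceeds its mean by more than $\sqrt{\ln(2/\delta)/(2n)}$ with probability at most $\delta/2$. The statement about $\hat A$ follows by applying the uniform bound twice.

Bounded differences also show that, for $\mathcal F\subset[0,4]^n$, the supremum defining $\operatorname{Rad}(\mathcal F)$ is sub-Gaussian about its mean with variance proxy $16n$. Hence, for $M$ such sets,

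$$\operatorname{Rad}\Big(\bigcup_{l\le M}\mathcal F_l\Big)\le\max_l\operatorname{Rad}(\mathcal F_l)+6\sqrt{n\ln M}. \tag{3}$$

### A.1. Frobenius balls

**Lemma 1.** *Let $e_i\in\mathbf R^m$ and $\phi_i\in\mathbf R^p$, with $\|\phi_i\|\le a_1$. Let $\mathcal F$ be a nonempty set of vectors $(\|e_i-B\phi_i\|^2)_{i\le n}$, where each $B$ satisfies $\|B\|_F\le a_2$ and $\max_i\|e_i-B\phi_i\|\le a_3$. Then $\operatorname{Rad}(\mathcal F)\le a_1a_2a_3\sqrt{12n}$.*

*Proof.* We may assume $a_1a_2a_3>0$, and by scaling that $a_1=a_3=1$. Let $\pi$ be the standard Gaussian law of $(g,w)\in\mathbf R^m\times\mathbf R^p$. For $t>0$ put

$$h_i=(\langle g,e_i\rangle-\langle w,\phi_i\rangle)^2,\qquad \Xi=\sum_i\Big(t\varepsilon_ih_i-\frac{t^2}2h_i^2\Big).$$

Since $\cosh s\le e^{s^2/2}$, Jensen's inequality gives $\mathbb E_\varepsilon\ln\mathbb E_\pi e^\Xi\le0$.

Given $B$ with loss vector $f$, let $\pi_B$ be the image of $\pi$ under $(g,w)\mapsto(g,w+B^\top g)$. Then

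$$\mathrm{KL}(\pi_B\|\pi)=\tfrac12\mathbb E\|B^\top g\|^2\le a_2^2/2 .$$

Under $\pi_B$, the variable $h_i$ is the square of a centered Gaussian of variance $f_i+\|\phi_i\|^2\le2$, so its second moment is at most $12$. The entropy inequality $\mathbb E_{\pi_B}\Xi\le\mathrm{KL}(\pi_B\|\pi)+\ln\mathbb E_\pi e^\Xi$ (see [5]) now gives

$$t\sum_i\varepsilon_i(f_i+\|\phi_i\|^2)\le6t^2n+\frac{a_2^2}2+\ln\mathbb E_\pi e^\Xi .$$

Take the supremum over $B$ and then the expectation over the signs. This yields $\operatorname{Rad}(\mathcal F)\le6tn+a_2^2/(2t)$. Choose $t=a_2/\sqrt{12n}$. ∎

Let $a=\max_i\|x_i\|$. We may assume $a>0$, since otherwise $\mathcal F_{\mathcal T}$ is a single point. Taking $e_i=y_i-Wx_i$, $\phi_i=x_i$ and $B=A-W$ gives

$$\operatorname{Rad}(\mathcal F_{\mathcal T})\le\gamma a\sqrt{12n}, \tag{4}$$

which is the norm term of the theorem.

For the term $k$, the Kiefer–Wolfowitz theorem [7] provides a probability vector $(p_i)$ such that $\Sigma=\sum_ip_ix_ix_i^\top$ has range $\operatorname{span}(x_i)$ and $x_i^\top\Sigma^\dagger x_i\le k$ for all $i$. Fix $A_0\in\mathcal T$ and take

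$$e_i=y_i-A_0x_i,\qquad\phi_i=(\Sigma^\dagger)^{1/2}x_i,\qquad B=(A-A_0)\Sigma^{1/2}.$$

By (1), $\|B\|_F^2=\sum_ip_i\|(A-A_0)x_i\|^2\le4$. Thus $\operatorname{Rad}(\mathcal F_{\mathcal T})\le\sqrt{48kn}$. Both arguments apply to any nonempty subset of $\mathcal T$.

It remains to prove (2) with $r+c\ln N$ in place of $d$, where $N=m+k$. We may assume $c\le k$.

If $r=0$, each feasible matrix is supported on one of at most $k^c$ sets of $c$ columns. Apply the preceding bound to each set, with $c$ in place of $k$, and use (3). If $r\ge m$, then $\mathcal T$ is a full Frobenius ball, so (1) forces $\gamma a\le1$ and (4) applies. From now on, $1\le r<m$.

### A.2. A fixed sparse component

Call $S$ *feasible* if $\operatorname{card}(S)\le c$ and the set

$$\mathcal T_S=\{S+L:\operatorname{rank}(L)\le r,\ \|W-S-L\|_F\le\gamma\}$$

is nonempty. For feasible $S$, put $Z=W-S$ and $H=ZZ^\top$. Let $\lambda_1\ge\dots\ge\lambda_m$ be the eigenvalues of $H$, with any corresponding orthonormal eigenbasis $(u_j)$. Set

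$$P_0=\sum_{j\le r}u_ju_j^\top,\qquad\mu=\frac{\lambda_r+\lambda_{r+1}}2 .$$

Every $L$ of rank at most $r$ can be written as $PZ+E$, where $P$ is an orthogonal projection of rank $r$ and $PE=E$. Then

$$\|Z-L\|_F^2=\sum_{j>r}\lambda_j+\operatorname{def}(P)+\|E\|_F^2,\qquad\operatorname{def}(P):=\operatorname{tr}((P_0-P)H).$$

Since $\operatorname{tr}(P_0-P)=0$, we may replace $H$ by $H-\mu I$ in this trace. This gives the identity of [15, Lemma 2.6]:

$$\operatorname{def}(P)=\sum_j|\lambda_j-\mu|\,\|(P-P_0)u_j\|^2. \tag{5}$$

So $S+L\in\mathcal T_S$ exactly when $\operatorname{def}(P)+\|E\|_F^2\le\Delta_0$, where $\Delta_0=\gamma^2-\sum_{j>r}\lambda_j\ge0$.

Matrices of rank at most $r$ form a closed set. By compactness and (1), we can therefore fix $\Delta>\Delta_0$, independently of the eigenbasis, such that

$$\operatorname{def}(P)+\|E\|_F^2\le\Delta\quad\Longrightarrow\quad\max_i\|y_i-(S+PZ+E)x_i\|\le2. \tag{6}$$

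Define $Q=I+|H-\mu I|/\Delta$ and the linear maps

$$e_S(x,y)=y-Sx-P_0Zx,\qquad\phi_S(x)=\big(Q^{-1/2}Zx,\ x/a\big).$$

**Lemma 2.** *For all $i$, we have $\|e_S(x_i,y_i)\|\le1$ and $\|\phi_S(x_i)\|\le6$. For every $A\in\mathcal T_S$, there is a matrix $B$ with $\|B\|_F^2\le7r$ and $y-Ax=e_S(x,y)-B\phi_S(x)$ for all $(x,y)$.*

*Proof.* The first bound holds because $S+P_0Z\in\mathcal T$.

By (6), any two matrices $L,L'$ satisfying its premise have $\|(L-L')x_i\|\le4$. Apply this to $P_0Z\pm\sqrt\Delta\,u_1x_i^\top/a$, where $\|x_i\|=a$. We obtain $a^2\Delta\le4$.

Next put $z=Zx_i$, and take $w\in\operatorname{span}(u_j:j>r)$ with $w^\top Qw\le\frac12$. In particular $\|w\|^2\le\frac12$. Form $P_\pm$ from $P_0$ by replacing $u_r$ with $\sqrt{1-\|w\|^2}\,u_r\pm w$. For $j>r$ we have $\lambda_r-\lambda_j\le2(\mu-\lambda_j)$, so

$$\operatorname{def}(P_\pm)=w^\top(\lambda_rI-H)w\le2w^\top|H-\mu I|w\le\Delta .$$

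Therefore

$$4\ge|u_r^\top(P_+-P_-)z|=2\sqrt{1-\|w\|^2}\,|\langle w,z\rangle|\ge\sqrt2\,|\langle w,z\rangle| .$$

Maximizing over $w$ gives $\|(I-P_0)Q^{-1/2}z\|\le4$.

For $w\in\operatorname{span}(u_j:j\le r)$, make the same replacement of $u_{r+1}$ in $I-P_0$. Now $\operatorname{def}(P_\pm)=w^\top(H-\lambda_{r+1}I)w\le\Delta$, and the same argument gives $\|P_0Q^{-1/2}z\|\le4$. Hence $\|\phi_S(x_i)\|^2\le33$.

Finally, for $A=S+PZ+E\in\mathcal T_S$, take $B=[(P-P_0)Q^{1/2},\ aE]$. By (5),

$$\|B\|_F^2=\|P-P_0\|_F^2+\frac{\operatorname{def}(P)}\Delta+a^2\|E\|_F^2\le2r+1+4\le7r.\qquad∎$$

### A.3. Varying the sparse component

**Lemma 3.** *The eigenbases above can be chosen so that there is a set $\mathcal S$ of at most $N^{Cc}$ feasible matrices with the following property. For each feasible $S$, some $S'\in\mathcal S$ satisfies, for all $i$,*

$$\|e_S(x_i,y_i)-e_{S'}(x_i,y_i)\|\le N^{-3},\qquad\|\phi_S(x_i)-\phi_{S'}(x_i)\|\le N^{-3}.$$

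*Proof.* The case $c=0$ is trivial, so let $c\ge1$. Assign to each feasible $S$ a set $\Omega$ of $c$ positions containing its support. There are at most $N^{2c}$ such sets, so it suffices to treat one of them.

Among the vectors $(x_i,y_i)$, choose a basis of their span with maximal volume, indexed by a set $\mathcal I$. Then $|\mathcal I|\le N$. By Cramer's rule, every sample vector is a combination of this basis with coefficients in $[-1,1]$.

*Test functions.* Consider free parameters $\theta=(S,\mu,\nu,\tau)\in\mathbf R^{c+3}$, where $S$ is supported on $\Omega$. With $Z=W-S$, put

$$H_\theta=ZZ^\top+\tau\operatorname{diag}(1,\dots,m).$$

Let $\chi_\theta$ be its characteristic polynomial and $\lambda_j(\theta)$ its eigenvalues in decreasing order. The discriminant of $\chi_\theta$ is a nonzero polynomial in $\theta$, because the spectrum is simple for large $\tau$. Wherever the discriminant is nonzero, the eigenprojections

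$$\Pi_j=\operatorname{adj}(\lambda_jI-H_\theta)/\chi_\theta'(\lambda_j)$$

are continuous in $\theta$. Our *test functions* are the coordinates of the following vectors, for $i\in\mathcal I$:

$$\Pi_j(y_i-Wx_i)\ \ (j\le r),\qquad\Pi_j(y_i-Sx_i)\ \ (j>r),\qquad\frac{\Pi_jZx_i}{\sqrt{1+\nu^2|\lambda_j-\mu|}}\ \ (j\le m). \tag{7}$$

There are at most $2N^3$ of them.

*Level sets.* Consider the $l$-th coordinate of a vector in (7), and let $v(\theta)$ be the affine vector to which $\Pi_j$ is applied. If this test function equals $t$ at $\theta$, then for some $\sigma\in\{-1,0,1\}$ the product

$$F_{v,l,\sigma,t}(\theta)=\prod_{j=1}^m\Big[t^2\big(1+\sigma\nu^2(\lambda_j-\mu)\big)\chi_\theta'(\lambda_j)^2-\big(\operatorname{adj}(\lambda_jI-H_\theta)v\big)_l^2\Big]$$

vanishes. The product is symmetric in the eigenvalues, so it is a polynomial in $\theta$. If each eigenvalue is given weight $2$, each bracket has weighted degree at most $4m$. The $s$-th elementary symmetric function of the eigenvalues has degree at most $2s$ in $\theta$. Thus the product has degree at most $4m^2$.

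The coefficient of $t^{2m}$ in this product equals the squared discriminant when $\nu=0$. So the product vanishes identically in $\theta$ for only finitely many $t$. Avoiding all these exceptional values, choose a grid of $O(N^6)$ values of $t$, with gaps at most $N^{-6}$, that extends strictly beyond both ends of $[-6,6]$.

Let $F$ be the product of the discriminant and all the polynomials $F_{v,l,\sigma,t}$ with $t$ in the grid. It is nonzero and has degree $O(N^{11})$.

Milnor's theorem [12] implies that the zero set of a polynomial of degree $s$ in $\mathbf R^p$ has at most $s(2s-1)^{p-1}$ connected components. Applied to $\{(\theta,\zeta):\zeta F(\theta)=1\}$, it shows that $\{F\ne0\}$ has at most

$$(2\deg F+2)^{c+4}\le N^{Cc}$$

components. On each component, every test function is continuous and never takes a grid value.

*Representatives.* For feasible $S$, let $\theta_S=(S,\mu,\Delta^{-1/2},0)$, with $\mu$ and $\Delta$ as in Section A.2. The set $\{F\ne0\}$ is dense and has finitely many components. Hence some sequence in a single component converges to $\theta_S$. Along a subsequence, its ordered orthonormal eigenbases converge to an ordered eigenbasis of $H$. Use that basis for $S$, and assign $S$ to that component.

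Since

$$e_S(x,y)=P_0(y-Wx)+(I-P_0)(y-Sx),$$

the vectors (7) converge to the orthogonal components of $e_S(x_i,y_i)$ and $Q^{-1/2}Zx_i$ along the $u_j$. By Lemma 2, the limits of all test functions lie in $[-6,6]$. If $S$ and $S'$ are assigned to the same component, corresponding limits lie in the same closed grid interval. They therefore differ by at most $N^{-6}$.

Summing over $j$ shows that both differences in the lemma are at most $m^{3/2}N^{-6}$ for $i\in\mathcal I$. By linearity, they are at most $N^{5/2}N^{-6}\le N^{-3}$ for all $i$. Keep one feasible matrix from each component that has been assigned one. ∎

### A.4. Completion of the proof

Let $A\in\mathcal T_S$ have loss vector $f$. Take $B$ from Lemma 2 and $S'$ from Lemma 3, and set

$$f_i'=\|e_{S'}(x_i,y_i)-B\phi_{S'}(x_i)\|^2 .$$

The residuals defining $f_i$ and $f_i'$ differ by at most $(1+\sqrt{7r})N^{-3}\le1/N$, since $N\ge3$ and $r<N$. Hence $f_i'\le4$ and $|f_i-f_i'|\le3/N$.

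For each fixed $S'$, Lemma 1 applies to the vectors $f'$ with $(a_1,a_2,a_3)=(6,\sqrt{7r},2)$. By (3), the set of all vectors $f'$ has Rademacher average at most $C\sqrt{nr}+C\sqrt{nc\ln N}$.

Each difference $f-f'$ consists of the values of a quadratic form on $\mathbf R^N$ at the sample points. All these differences thus lie in one subspace of $\mathbf R^n$ of dimension at most $N^2$. The projection of $\varepsilon$ onto that subspace has expected norm at most $N$, while $\|f-f'\|\le3\sqrt n/N$. So the differences contribute at most $3\sqrt n$. As $r\ge1$, this proves (2). ∎

## B. Proof of Theorem 2

Condition (1) concerns every feasible matrix, so a hard instance must control the whole set $\mathcal T$.

Call a compact set $\mathcal K\subset\mathbf R^{m\times k}$ *attainable* if translates of feasible sets $\mathcal T$, for suitable $W$ and $\gamma$, approximate it arbitrarily well in Hausdorff distance. Smaller matrices are regarded as blocks padded with zeros.

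Say that $\mathcal K$ *carries $D$ bits* if there are vectors $x_{l,\xi}$, for $l\le D$ and $\xi\in\{\pm1\}$, with two properties:

1. Every $K\in\mathcal K$ satisfies $\|Kx_{l,\xi}\|\le1$ for all $l,\xi$, and $\sum_{l,\xi}\|Kx_{l,\xi}\|^2=D$.
2. For each $\sigma\in\{\pm1\}^D$, some $K\in\mathcal K$ satisfies $Kx_{l,\sigma_l}=0$ for all $l$.

### B.1. Reduction to testing

**Lemma 4.** *If an attainable set carries $D\ge1$ bits, then the conclusion of Theorem 2 holds with $D$ in place of $d_-$.*

*Proof.* We use Assouad's method and a two-point test [19]. By scaling, take $b=2$. Put

$$\beta=\tfrac14\min\Big\{1,\sqrt{\max\{D,\ln(1/\delta)\}/n}\Big\},\qquad\eta=\beta/96 .$$

Choose $W$, $\gamma$ and a translation $A_0$ such that the sets of vectors $(\|(A-A_0)x_{l,\xi}\|^2)_{l,\xi}$, for $A\in\mathcal T$, and $(\|Kx_{l,\xi}\|^2)_{l,\xi}$, for $K\in\mathcal K$, are within Hausdorff distance $\eta$ in the maximum norm.

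For $\sigma\in\{\pm1\}^D$, draw $l$ uniformly, and draw $\xi$ equal to $\sigma_l$ with probability $(1+\beta)/2$. Set $x=x_{l,\xi}$ and $y=A_0x$. Then (1) holds.

For $K\in\mathcal K$, put $s_l(K)=\|Kx_{l,-1}\|^2-\|Kx_{l,1}\|^2\in[-1,1]$. By property 1,

$$\mathbb E\|Kx\|^2=\frac12-\frac\beta{2D}\sum_l\sigma_ls_l(K).$$

By property 2, the minimum over $\mathcal K$ is $(1-\beta)/2$.

Given $\hat A$, let $\hat\sigma_l$ be the sign of $s_l(\hat A-A_0)$, with ties broken as $+1$. Let $\omega$ be the fraction of incorrect signs. At an incorrect sign, a matrix $K$ approximating $\hat A-A_0$ has $\sigma_ls_l(K)\le2\eta\le\frac12$. Hence

$$R(\hat A)-R^*\ge\beta\omega/4-2\eta,$$

which is at least $\beta/48$ when $\omega\ge1/6$. It remains to find $\sigma$ for which this event has probability at least $\delta$.

Suppose first that $D\ge\ln(1/\delta)$. The sample laws for sign vectors differing in one place have relative entropy at most

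$$\frac nD\,\beta\ln\frac{1+\beta}{1-\beta}\le\frac{3n\beta^2}D\le\frac3{16}.$$

By Pinsker's inequality, their total variation distance is at most $1/3$. Averaging over $\sigma$ gives $\mathbb E\omega\ge1/3$ for some $\sigma$. For that $\sigma$, we have $\Pr(\omega\ge1/6)\ge1/5\ge\delta$.

Otherwise, compare $\sigma=\pm(1,\dots,1)$. The relative entropy is at most $3n\beta^2\le\frac12\ln(1/\delta)$. By the Bretagnolle–Huber inequality [19], any test errs under one of the two laws with probability at least $\frac14e^{-\mathrm{KL}}\ge\sqrt\delta/4\ge\delta$. Apply this to the majority sign of $\hat\sigma$, which errs only if $\omega\ge1/2$. ∎

### B.2. The cost of rank

**Lemma 5.** *If $c\le r$, an attainable set carries $D=r+c$ bits.*

*Proof.* We have $2D\le q$. Take $W=I_{2D}$, padded with zeros, and $\gamma^2=D$. Any $A\in\mathcal T$ has rank at most $D$, so $PA=A$ for some orthogonal projection $P$ of rank $D$. Then

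$$\|W-A\|_F^2=2D-\operatorname{tr}(PWW^\top)+\|PW-A\|_F^2\ge D .$$

Equality forces $A$ to be a rank-$D$ orthogonal projection within the identity block. Conversely, all rank-$D$ coordinate projections in that block belong to $\mathcal T$. The $2D$ coordinate vectors, grouped in pairs, therefore satisfy properties 1 and 2 for $\mathcal K=\mathcal T$. ∎

### B.3. The cost of sparsity

The next lemma uses a block of very large weights to absorb unwanted rank and sparsity.

**Lemma 6.** *Let $\operatorname{diag}(G,W')$ be a block diagonal matrix of size at most $m\times k$, with possibly rectangular blocks. Let $\mathcal K$ be a nonempty compact set of matrices of the size of $W'$, and let $\gamma\ge0$. Suppose that:*

*(i) every $K\in\mathcal K$ satisfies $\operatorname{diag}(G,K)\in\mathcal L_{r,c}$ and $\|W'-K\|_F=\gamma$;*

*(ii) if $\operatorname{diag}(G,K)\in\overline{\mathcal L_{r,c}}$ and $\|W'-K\|_F\le\gamma$, then $K\in\mathcal K$.*

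*Then $\mathcal K$ is attainable.*

*Proof.* Let $\mathcal T_t$ be the feasible set for $W=\operatorname{diag}(t^2G,W')$ and radius $\gamma$. The set $\mathcal L_{r,c}$ is invariant under scaling rows and columns. So the uniformly bounded sets $\mathcal T_t-\operatorname{diag}(t^2G,0)$ all contain $\mathcal K$.

Consider a limit point of these sets as $t\to\infty$, and let $K$ be its second diagonal block. In the corresponding elements of $\mathcal T_t$, divide each row and each column that meets the first block by $t$. This shows that $\operatorname{diag}(G,K)\in\overline{\mathcal L_{r,c}}$, so $K\in\mathcal K$ by (ii). By (i), this block uses the entire radius $\gamma$. All other blocks of the limit point therefore vanish. Hausdorff convergence follows. ∎

**Lemma 7.** *If $c\ge1$, an attainable set carries $D=\min\{c,\lfloor k/8\rfloor\}$ bits.*

*Proof.* Let $W'$ be the row of $2D$ ones, let $\gamma^2=D$, and let $\mathcal K$ consist of the $0/1$ rows with exactly $D$ ones. Using coordinate vectors, $\mathcal K$ carries $D$ bits.

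Put $m_1=m-1$, $k_1=k-2D$ and $\rho(j)=j(m_1+k_1-j)$. The assumptions give $(m_1-r)(k_1-r)\ge mk/4\ge c$. Construct $G\in\mathbf R^{m_1\times k_1}$ as follows. Choose the entries of its first $r$ rows and first $r$ columns, together with $c-D$ further entries, algebraically independent over $\mathbf Q$. Take all other entries from the rank-$r$ completion of those rows and columns. Then $G\in\mathcal L_{r,c-D}$, so (i) of Lemma 6 holds. Moreover, $G$ has $\rho(r)+c-D$ algebraically independent entries.

We use the following count. A point in the closure of the image of a rational map over $\mathbf Q$ with $p$ parameters has at most $p$ algebraically independent coordinates. Indeed, any $p+1$ coordinates of the map satisfy a nonzero polynomial relation over $\mathbf Q$, which persists in the closure. The $m_1\times k_1$ matrices of rank at most $j$ form such a closure with $\rho(j)$ parameters, namely their first $j$ rows and columns.

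To verify (ii), suppose that $L_t+S_t\to\operatorname{diag}(G,K)$, where $\operatorname{rank}(L_t)\le r$. After passing to a subsequence, all $S_t$ are supported on one set $\Omega$ of at most $c$ positions. The count shows that at least $c-D$ of these lie in the block of $G$. Hence $\Omega$ meets at most $D$ of the last $2D$ columns.

Suppose that $K$ has more than $D$ nonzero entries. Then one of them lies in a column $j$ that misses $\Omega$. That column of $L_t$ tends to a nonzero multiple of the last coordinate vector. Eliminating with the pivot $(m,j)$ writes the first block of $L_t$ as

$$L_t'+w_tv_t^\top,\qquad\operatorname{rank}(L_t')\le r-1,\qquad w_t\to0,$$

where $v_t$ consists of the first $k_1$ entries of the last row of $L_t$.

The entries of $v_t$ at positions outside $\Omega$ tend to zero. Replacing them by zero changes $w_tv_t^\top$ by $o(1)$. The remaining entries of $v_t$ and the entries of $S_t$ in the first block number at most $c$. Thus $G$ lies in the closure of a rational family with at most $\rho(r-1)+m_1+c$ parameters. The count gives

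$$k_1-2r+1=\rho(r)-\rho(r-1)-m_1\le D .$$

This contradicts $k_1-2r\ge k/4>D$.

So $K$ has at most $D$ nonzero entries. Together with $\|W'-K\|_F^2\le D$, this forces $K\in\mathcal K$. Apply Lemma 6. ∎

### B.4. The logarithm

We now use one unit of rank to force the sparse component to select exactly one position from each of $c$ groups.

**Lemma 8.** *If $1\le c\le q/16$, an attainable set carries $c\ell$ bits, where $\ell=\lfloor\log_2(q/(2c))\rfloor$.*

*Proof.* Put $h=2^\ell\ge8$ and $p=ch\le q/2$. Split $\{1,\dots,p\}$ into $c$ groups of size $h$. Let $u=p^{-1/2}(1,\dots,1)^\top$ and $J=I-uu^\top$. Let $M$ be the orthogonal projection onto the vectors that sum to zero in every group. Then $JMJ=M$. The diagonal entries of $M$ equal $1-1/h$, and its other entries have magnitude at most $1/h$.

For large $\lambda$, we study the set $\mathcal K_\lambda$ of best Frobenius approximations in $\mathcal L_{1,c}$ to

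$$W_\lambda=\lambda uu^\top+M .$$

All asymptotic notation refers to $\lambda\to\infty$ with the dimensions fixed.

*Step 1: compactness and expansion.* Suppose that $\|W_\lambda-L-S\|_F\le\|M\|_F+1$, where $\operatorname{rank}(L)\le1$ and $S$ is supported on a set $\Omega$ of $c$ positions. Some row $i_0$ and some column $j_0$ miss $\Omega$. On them, the entries of $L$ equal $\lambda/p+O(1)$. The identity $L_{ij}=L_{ij_0}L_{i_0j}/L_{i_0j_0}$ then gives $L=\lambda uu^\top+O(1)$, and hence $S=O(1)$.

This sublevel set of $\mathcal L_{1,c}$ is therefore compact for large $\lambda$, and it contains $\lambda uu^\top$. Consequently, $\mathcal K_\lambda$ is nonempty and compact, and it is also the set of best approximations in $\overline{\mathcal L_{1,c}}$.

Rank-one matrices at bounded distance from $\lambda uu^\top$ are parametrized by

$$L=\lambda uu^\top+Y+\frac{(JYu)(u^\top YJ)}{\lambda+u^\top Yu},\qquad JYJ=0,$$

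with $Y$ bounded. This is the Schur complement formula in an orthonormal basis starting with $u$. Uniformly for bounded $(Y,S)$, we get

$$\|W_\lambda-L-S\|_F^2=\Phi(Y,S)-\frac2\lambda\Psi(Y,S)+O(\lambda^{-2}), \tag{8}$$

where

$$\Phi=\|M-Y-S\|_F^2,\qquad\Psi=\big\langle M-Y-S,\ (JYu)(u^\top YJ)\big\rangle .$$

*Step 2: the leading term selects diagonal supports.* For fixed $S$, the unique minimizer of $\Phi$ is $Y=JSJ-S$. Its value is $\|M\|_F^2-g(S)$, where

$$g(S)=2\langle M,S\rangle-\|JSJ\|_F^2 .$$

Suppose that $\Omega$ has $j$ off-diagonal positions. Each row and each column then contains at most $j+1$ of its positions, so

$$\|JSJ\|_F^2\ge\|S\|_F^2-\|Su\|^2-\|S^\top u\|^2\ge\Big(1-\frac{2(j+1)}p\Big)\|S\|_F^2 .$$

The last factor is at least $1/2$. So $\Phi$ has a unique minimizer $(Y_\Omega,S_\Omega)$ for each $\Omega$.

Let $M_\Omega$ be the restriction of $M$ to $\Omega$. If $j\ge1$, then $2(j+1)/p\le j/(2c)$, and

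$$g(S_\Omega)\le\frac{\|M_\Omega\|_F^2}{1-j/(2c)}\le\Big(1-\frac1h\Big)^2\frac{c-j+j/49}{1-j/(2c)}<c\Big(1-\frac1h\Big)^2 .$$

If $j=0$, then $g(S_\Omega)\ge g(M_\Omega)\ge c(1-1/h)^2$. Diagonal supports are thus strictly better than all others.

On diagonal matrices, $g(S)=2(1-1/h)\operatorname{tr}S-\|JSJ\|_F^2$ is invariant under all permutations of the indices. Hence all diagonal supports give the same value. By uniqueness, $S_\Omega=\kappa I_\Omega$, where $I_\Omega$ is the coordinate projection onto $\Omega$ and $\kappa>0$ does not depend on $\Omega$.

*Step 3: the next term selects one index from each group.* Fix $\Omega$. By (8), boundedness and uniqueness, the minimizers at finite $\lambda$ converge to $(Y_\Omega,S_\Omega)$. Evaluating (8) at these minimizers and at their limit shows that the minimum equals

$$\Phi(Y_\Omega,S_\Omega)-\frac2\lambda\Psi(Y_\Omega,S_\Omega)+o(1/\lambda).$$

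Let $\Omega$ be diagonal, with $n_s$ indices in group $s$, and put $v=JS_\Omega u$. Then

$$\Psi(Y_\Omega,S_\Omega)=v^\top Mv-v^\top S_\Omega v=\frac{\kappa^2}p\Big(c-\frac1h\sum_sn_s^2\Big)-v^\top S_\Omega v .$$

The last term does not depend on $\Omega$, by permutation invariance. Since $\sum_sn_s=c$, the expression is largest exactly when every $n_s=1$. Call such a support a *transversal*.

There are finitely many supports, so for large $\lambda$ only transversals are optimal. Permutations within groups fix $W_\lambda$ and act transitively on transversals, so all transversals are optimal. Since $Y_\Omega+S_\Omega=JS_\Omega J$, we obtain the Hausdorff convergence

$$\mathcal K_\lambda-\lambda uu^\top\longrightarrow\mathcal K:=\{\kappa JI_\Omega J:\ \Omega\text{ a transversal}\}. \tag{9}$$

*Step 4: absorbing the remaining rank.* Let $G$ be a square matrix of size $r-1+c$ and rank $r-1$, all of whose minors of order $r-1$ are nonzero. A product of two rectangular Vandermonde matrices with distinct nodes has this property. For $r=1$, take $G=0$. The blocks fit, because $r-1+c+p\le q$.

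Apply Lemma 6 to $W'=W_\lambda$ and $\mathcal K_\lambda$, with $\gamma$ the optimal approximation error. Condition (i) is clear.

For (ii), let $L_t+S_t\to\operatorname{diag}(G,K)$, with $\operatorname{rank}(L_t)\le r$ and all $S_t$ supported on a common set of at most $c$ positions. Among the rows and columns that meet $G$, choose $r-1$ rows and $r-1$ columns missing this set. Their intersection in $L_t$ tends to an invertible matrix, and their entries in the off-diagonal blocks tend to zero. The Schur complement shows that the second diagonal block of $L_t$ is within $o(1)$ of a matrix of rank at most one. For $r=1$ this is immediate.

So $K\in\overline{\mathcal L_{1,c}}$, and (ii) follows from Step 1. Thus $\mathcal K_\lambda$ is attainable for all large $\lambda$. By (9), so is $\mathcal K$.

*Step 5: the bits.* Label the indices in each group by $\{\pm1\}^\ell$. For a group $s$, a position $t\le\ell$ and a sign $\xi$, let $x_{(s,t),\xi}$ be supported on the $h/2$ indices of group $s$ whose $t$-th sign is $\xi$. Give its nonzero entries magnitude $\kappa^{-1}(1-1/p)^{-1/2}$, with half of them positive and half negative. This vector is fixed by $J$.

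Each column of $J$ has squared norm $1-1/p$. Therefore $\|\kappa JI_\Omega Jx_{(s,t),\xi}\|^2$ equals $1$ if the index selected by $\Omega$ in group $s$ has $t$-th sign $\xi$, and equals $0$ otherwise. The selections in different groups are arbitrary, so properties 1 and 2 hold with $D=c\ell$. ∎

### B.5. Completion of the proof

Lemma 5 for $c\le r$, and Lemma 7 for $c>r$, give an attainable set carrying at least $\min\{k,r+c\}/16$ bits. If $1\le c\le q/16$, Lemma 8 gives one carrying at least $c\ln(q/c)/C$ bits. For all other $c$, we have $c\ln_+(q/c)\le c\ln16$. In every case, some attainable set carries at least $d_-/C$ bits. Lemma 4 proves Theorem 2. ∎
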